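# EXACT CONVERGENCE CRITERIA FOR SELF-ADAPTIVE SPLIT FEASIBILITY ALGORITHMS ON LINEAR EQUATIONS WITH UNBOUNDED OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive stepsize for split feasibility problems does not involve the operator norm, so it makes sense when that norm is infinite. We determine what replaces the norm for a consistent equation $Ax=b$, where $A$ is closed and densely defined and the initial residual lies in the domain of every power of $AA^*$. Let $\ell_n$ be the $n$th estimate of $\|A\|^2$ given by the power method started at the initial gradient. The algorithm without anchor solves the equation for every admissible relaxation sequence if and only if Carleman's condition $\sum 1/\ell_n=\infty$ holds. For relaxation parameters in a compact subset of $(2,4)$, its stepsizes lie between constant multiples of $1/\ell_{2n}$ and $1/\ell_{\lfloor n/2\rfloor}$. For such parameters and $A$ with closed range, the Halpern-type algorithm started at its anchor, with weights $\alpha_n$ of order $n^{-\gamma}$ and $0<\gamma\le1$, solves the equation if and only if $\alpha_n\ell_n\to0$.

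*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 65J10, 47B25.

*Keywords.* split feasibility problem, self-adaptive stepsize, Halpern-type algorithm, unbounded operator, quasi-analytic vector.

## 1. Introduction and preliminaries

Throughout, $A$ is a linear operator between real Hilbert spaces $H_1$ and $H_2$. Given proper, lower semicontinuous, convex functions $f$ on $H_1$ and $g$ on $H_2$, the *proximal split feasibility problem* asks for a point of

$$\Omega=\{x\in\arg\min f: Ax\in\arg\min g\}.\tag{1.1}$$

For indicator functions this is the problem of Censor and Elfving [4]. Byrne's CQ algorithm [2] solves it with stepsizes below $2/\|A\|^2$. López et al. [9] introduced a stepsize that needs no estimate of $\|A\|$, and Moudafi and Thakur [10] carried the idea over to (1.1). Witthayarat, Cho, and Cholamjiak [12] then studied the explicit iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\operatorname{prox}_{\tau f}(x_n-\mu_nA^*r_n),\qquad \mu_n=\frac{\rho_n\|r_n\|^2}{2\|A^*r_n\|^2},\tag{1.2}$$

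where $r_n=(I-\operatorname{prox}_{\tau g})Ax_n$, $\tau>0$, $\alpha_n\in(0,1)$, and $\rho_n\in(0,4)$. For $\Omega\ne\emptyset$, they obtained strong convergence to the projection $P_\Omega u$ under the conditions

(C1) $\alpha_n\to0$, (C2) $\sum\alpha_n=\infty$, (C3) $\inf\rho_n(4-\rho_n)>0$.

These results remove the norm from the algorithm but not from the theorem. The operator is assumed to be bounded, which gives $\mu_n\ge\rho_n/(2\|A\|^2)$. For a differential operator this bound is void, and for its discretizations it deteriorates with the mesh. It is therefore natural to ask which quantity really governs the self-adaptive stepsize, and exactly when the algorithm works without a finite norm.

We study this question for linear equations, that is, for $f=0$ and $g$ the indicator function of a point $b$ (compare [12, Example 3.2]). Our standing assumptions are as follows. The operator $A$ is closed and densely defined, and $\Omega=\{x:Ax=b\}$ is nonempty. With $T=AA^*$, the point $u\in\operatorname{dom}A$ satisfies

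$$0\ne w:=Au-b\in\bigcap_{k\ge1}\operatorname{dom}T^k.$$

Then all iterates starting from $u$ are defined. After scaling $u$ and $b$, we may assume that $\|w\|=1$. Set

$$M_n=\|(A^*A)^nA^*w\|=\|T^{n+1/2}w\|,\qquad \ell_n=M_{n+1}/M_n.\tag{1.3}$$

These $\ell_n$ are the estimates of $\|A\|^2$ produced by the power method, although the algorithm never computes them.

For $\rho_n$ in a compact subset of $(2,4)$, we give necessary and sufficient conditions in terms of $\{\ell_n\}$. If $A$ has closed range, $x_0=u$, and $\alpha_n$ is of order $n^{-\gamma}$ with $0<\gamma\le1$, then (1.2) solves the equation exactly when $\alpha_n\ell_n\to0$. Without the anchor the criterion is

$$\sum_{n=0}^\infty\frac1{\ell_n}=\infty,\tag{1.4}$$

apart from an explicit resonance. Condition (1.4) is sufficient under (C3) alone, and it is the best possible growth condition on $\{M_n\}$ for each constant $\rho\in(0,4)$. One consequence is that the anchor, which is added to secure strong convergence, can destroy it.

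The closest earlier work that we know is that of Caruso and Michelangeli [3], who gave sufficient conditions for convergence of the conjugate gradient method with an unbounded operator. For matrices, the dynamics of the normalized residuals of steepest descent were studied by Akaike [1] and Forsythe [5], and with constant relaxation by Haycroft et al. [8]. Most of our work goes into necessity. Its main ingredient is Lemma 2.1, which allows variable relaxation and an anchor.

We now fix notation. The operator $T$ is self-adjoint and nonnegative, and $\nu$ denotes the spectral measure of $w$ with respect to $T$. Let $\mathcal P$ be the set of vectors $\varphi(T)w$ with $\varphi$ a polynomial. It lies in $\operatorname{ran}A$, so it is orthogonal to $\ker T$. For $y\in\mathcal P$ and an interval $E$, write

$$[y]=\|T^{1/2}y\|=\|A^*y\|,\qquad [y]_E=\|T^{1/2}\mathbf 1_E(T)y\|,\qquad [y]_R=[y]_{[R,\infty)}.$$

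For $y\ne0$, put $a(y)=[y]^2/\|y\|^2$. Since $[y]_{[0,R)}^2\le R\|y\|^2$, we have

$$[y]_R^2\ge\Big(1-\frac R{a(y)}\Big)[y]^2.\tag{1.5}$$

By Hölder's inequality, $t\mapsto\log\|T^ty\|$ is convex. Hence $\{\ell_n\}$ is nondecreasing, and

$$\|T^{t+j}y\|\ge a(y)^j\|T^ty\|\qquad(t\ge0,\ j\ge1).\tag{1.6}$$

The letters $c$ and $C$ denote positive constants that do not depend on the iteration indices and may change from line to line. We write $\asymp$ for equality up to such constants.

**Lemma 1.1** (Carleman's inequality; see [7]). *For positive numbers $t_n$,*

$$\sum_{n\ge1}(t_0\cdots t_{n-1})^{1/n}\le e\sum_{n\ge0}t_n.$$

The numbers $\ell_n$ interlace the ratios $\|T^{n+1}w\|/\|T^nw\|$. By Lemma 1.1 and monotonicity, (1.4) is therefore equivalent to $\sum M_n^{-1/n}=\infty$, and also to $\sum\|T^nw\|^{-1/n}=\infty$. The last condition says that $w$ is a *quasi-analytic vector* of $T$ in the sense of Nussbaum [11].

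**Lemma 1.2.** *Let $0\ne y\in\mathcal P$, $\theta\in(0,2)$, $\mu=\theta/a(y)$, and $v=(I-\mu T)y$. Then, for $t\ge0$,*

$$(1-1/\theta)\mu\|T^{t+1}y\|\le\|T^tv\|\le(1+1/\theta)\mu\|T^{t+1}y\|.\tag{1.7}$$

*Suppose also that $\theta\ge q^2$ with $q>1$, and put $\varepsilon=(q-1)(1-1/q)^{1/2}\in(0,1)$. Then the following hold for every $R>0$.*

(a) *There is $s\ge1$ such that $\|v\|^2\le4s\|y\|^2$ and $[v]\ge\varepsilon s[y]$.*

(b) *If $a(y)\ge qR$, then $[v]_R\ge\varepsilon[y]\ge\varepsilon[v]_{[0,R)}$.*

(c) *If $a(y)<qR$, then $\mu R>q$, $[v]_R\ge(\mu R-1)[y]_R$, and $[v]_{[R/q,R)}\le(\mu R-1)[y]_{[R/q,R)}$.*

(d) *In either case, $[v]_R\ge\frac\varepsilon3(1+\mu R)[y]_R$.*

*Proof.* By (1.6), $\|T^ty\|\le(\mu/\theta)\|T^{t+1}y\|$, so (1.7) follows from the triangle inequality.

For (a), take $s=\|y\|^2\|Ty\|^2/[y]^4\ge1$. Then $\|v\|^2=(1-2\theta+\theta^2s)\|y\|^2$, and

$$[v][y]\ge|\langle Tv,y\rangle|=(\theta s-1)[y]^2\ge(\theta-1)s[y]^2.$$

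In (b), we have $\mu\lambda-1\ge q-1$ for $\lambda\ge a(y)/q$, and $|1-\mu\lambda|\le1$ for $0\le\lambda<R$. Now use (1.5) at $a(y)/q$. In (c), the function $\mu\lambda-1$ is positive and increasing on $[R/q,\infty)$. Finally, (d) holds because $\mu R<2$ in case (b), while $(\mu R-1)/(\mu R+1)\ge(q-1)/3$ in case (c). □

## 2. Main results

Under the standing assumptions, the iteration (1.2) started at its anchor reads as follows.

**Algorithm I.**

*Step 1.* Set $x_0=u$.

*Step 2.* Given $x_n$, put $r_n=Ax_n-b$ and $\mu_n=\rho_n\|r_n\|^2/(2\|A^*r_n\|^2)$, with $\mu_n=0$ if $r_n=0$. Compute

$$x_{n+1}=\alpha_nu+(1-\alpha_n)(x_n-\mu_nA^*r_n),$$

where $\alpha_n\in(0,1)$ and $\rho_n\in(0,4)$.

**Algorithm II.** Proceed in the same way with $\alpha_n=0$ for all $n$. This is the method of [9].

We use two further conditions:

(C4) $\inf\rho_n>2$;

(C5) $A$ has closed range, and $\alpha_n\asymp(n+1)^{-\gamma}$ for some $\gamma\in(0,1]$.

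Put $z=P_\Omega u$, $e_n=x_n-z$, and $\theta_n=\rho_n/2$. Then $r_n=Ae_n\in\mathcal P$, and

$$\|e_n-\mu_nA^*r_n\|^2=\|e_n\|^2-(2-\theta_n)\mu_n\|r_n\|^2.\tag{2.1}$$

For both algorithms, $\|e_n\|\le\|e_0\|$ and $e_n\perp\ker A$. In particular, $z$ is the only point of $\Omega$ that can be a weak limit of $\{x_n\}$.

Whenever (C4) is assumed, we apply Lemma 1.2 with $q^2=\inf\theta_n$. We then treat Algorithm II, and Algorithm I under (C5), in the common form

$$y_0=w,\qquad y_{n+1}=\omega w+\chi_nv_n,\qquad v_n=(I-\mu_nT)y_n.\tag{2.2}$$

For Algorithm II, take $y_n=r_n$, $\omega=0$, and $\chi_n=1$. For Algorithm I, take $y_n=r_n/\alpha_{n-1}$ with $\alpha_{-1}=1$, $\omega=1$, and $\chi_n=(1-\alpha_n)\alpha_{n-1}/\alpha_n$. In both cases $1/B\le\chi_n\le B$ for some $B\ge1$. Define

$$d_n=\frac{[y_n]^2}{\|y_n\|^2+\omega}.$$

When $\omega=1$, the two terms in (2.2) may nearly cancel, but not twice in succession. Indeed, since the range is closed, there is $\sigma>0$ with $\|r_n\|^2\ge\sigma\|e_n\|^2$ and $\mu_n\le2/\sigma$. Choose $\eta\in(0,1/2)$ with $B\eta(1+2\|Tw\|/\sigma)\le1/2$. Call $n$ *exceptional* if $\omega=1$ and $\|y_n\|<\eta$, and *regular* otherwise. If $n$ is exceptional, then

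$$\langle y_{n+1},w\rangle=1+\chi_n\langle y_n,(I-\mu_nT)w\rangle\ge1/2.$$

Thus $0$ is regular, and no two consecutive indices are exceptional. With $D=1+\eta^{-2}$ (and $B=D=1$ if $\omega=0$), we have

$$\mu_nd_n\le2\ \text{ for all }n,\qquad \mu_nd_n\ge1/D\ \text{ for regular }n.\tag{2.3}$$

The next lemma shows that an over-relaxed stepsize, once small, stays small.

**Lemma 2.1.** *Assume* (C4).

(a) *For Algorithm II, $d_n\ge cd_k>0$ whenever $n\ge k$, where $c$ depends only on $\inf\rho_n$.*

(b) *For Algorithm I under* (C5), *there is $c>0$ with the following property. For each $p>0$ and all sufficiently large $\Lambda$, if $d_k\ge\Lambda$ and $k\le n\le k+\Lambda^p$, then $d_n\ge c\Lambda$.*

*Proof.* In (a), Lemma 1.2(a) shows that $d_k>0$. We take $\Lambda=d_k$, and the restrictions on $\Lambda$ and $n-k$ below are not needed. Put

$$R_j=\Lambda q^{-j},\qquad W=\frac{6B[w]}{\varepsilon},\qquad X_n=\frac{[y_n]_{R_1}[y_n]}{\|y_n\|^2+\omega}\le d_n.$$

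Consider first an index $i$ such that

$$[y_i]_{R_1}>\omega W.\tag{2.4}$$

By Lemma 1.2(d), $[\chi_iv_i]_{R_1}>2\omega[w]$. Adding $\omega w$ therefore reduces $[\chi_iv_i]_{R_1}$ and $[\chi_iv_i]$ by at most one half. With $s$ as in Lemma 1.2(a), we obtain

$$[y_{i+1}]_{R_1}\ge\frac{\varepsilon(1+\mu_iR_1)}{6B}[y_i]_{R_1},\qquad [y_{i+1}]\ge\frac{\varepsilon s}{2B}[y_i],$$

and $\|y_{i+1}\|^2+\omega\le8B^2s(\|y_i\|^2+\omega)$. Hence

$$X_{i+1}\ge c_0(1+\mu_iR_1)X_i,\qquad c_0=\frac{\varepsilon^2}{96B^4}.\tag{2.5}$$

Fix an integer $J\ge1$ with $q^{J-1}\ge Dc_0^{-2}$. By (2.3) and (2.5), an index satisfying (2.4) also satisfies

$$X_{i+1}\ge X_i/c_0\quad\text{if $i$ is regular and }d_i<R_J.\tag{2.6}$$

Next suppose that $k<n\le k+\Lambda^p$ and that (2.4) holds for $k\le i<n$. Fix $j\in\{1,\dots,J\}$, and write

$$Q(y)=[y]_{[R_{j+1},R_j)}\big/[y]_{R_j}.$$

Parts (b) and (c) of Lemma 1.2 give $Q(v_i)\le\max\{Q(y_i),1/\varepsilon\}$. Also $Q(v_k)\le1/\varepsilon$, because $a(y_k)\ge\Lambda\ge qR_j$. Adding $\omega w$ to $\chi_iv_i$ changes the numerator and the denominator of $Q$ by at most $\delta$ times the denominator, where $\delta=\omega[w]_{R_{J+1}}/(2[w])$. Therefore

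$$Q(y_n)\le\frac1\varepsilon\Big(\frac{1+\delta}{1-\delta}\Big)^{n-k}.$$

Since $[w]_R\le M_m/R^m$ for every $m$, we have $\delta\Lambda^p\to0$ as $\Lambda\to\infty$. Thus $Q(y_n)\le2/\varepsilon$ for large $\Lambda$, and so $[y_n]_{R_{j+1}}\le(3/\varepsilon)[y_n]_{R_j}$ for $1\le j\le J$. If $d_n\ge R_J$, then $[y_n]_{R_{J+1}}\ge\varepsilon[y_n]$ by (1.5). With $c_1=\varepsilon(\varepsilon/3)^J$, it follows that

$$[y_n]_{R_1}\ge c_1[y_n]\quad\text{if }d_n\ge R_J.\tag{2.7}$$

For $n=k$, this inequality follows directly from (1.5).

We now prove by induction on $n\ge k$ that $X_n\ge c_0^2c_1R_J$ and that (2.4) holds at $n$. Assume both statements for the preceding indices. Let $m\in[k,n]$ be the last index with $d_m\ge R_J$. By (2.7), $X_m\ge c_1R_J$.

By (2.5), the step from $m$, and each exceptional step after it, multiplies $X$ by at least $c_0$. By (2.6), each regular step strictly between $m$ and $n$ multiplies it by at least $1/c_0$. As exceptional indices are not adjacent, $X_n\ge c_0^2c_1R_J$.

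This gives (2.4) if $\omega=0$. If $\omega=1$ and $m=n$, then $[y_n]_{R_1}^2\ge c_1^2R_J$ by (2.7). If $\omega=1$ and $m<n$, then $[y_n]_{R_1}^2\ge X_n^2/d_n\ge c_0^4c_1^2R_J$. Both bounds exceed $W^2$ for large $\Lambda$. The induction is complete, and $d_n\ge X_n\ge c_0^2c_1q^{-J}\Lambda$. □

**Theorem 2.2.** *Assume* (C3)–(C5). *The sequence generated by Algorithm I converges strongly to $P_\Omega u$ if and only if*

$$\lim_{n\to\infty}\alpha_n\ell_n=0.\tag{2.8}$$

*If* (2.8) *fails, then the sequence does not converge even weakly to a point of $\Omega$.*

*Proof.* We show that convergence and (2.8) are each equivalent to

$$d_n=o(n^\gamma).\tag{2.9}$$

*Step 1: (2.9) implies strong convergence.* By (2.1) and (C3),

$$\|e_{n+1}\|\le\alpha_n\|e_0\|+(1-c\mu_n)\|e_n\|.$$

Fix $\delta>0$. If $n$ is large and $\|e_n\|\ge\delta$, then $\|y_n\|\ge\sqrt\sigma\,\delta/\alpha_{n-1}$, so $n$ is regular. Then (2.3) and (2.9) give $\|e_{n+1}\|\le\|e_n\|-\alpha_n$. If $\|e_n\|<\delta$, then $\|e_{n+1}\|\le\delta+\alpha_n\|e_0\|$. Since $\alpha_n\to0$ and $\sum\alpha_n=\infty$, we get $\limsup\|e_n\|\le\delta$.

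*Step 2: weak convergence to $z$ implies (2.9).* Suppose that $e_n\rightharpoonup0$ and that $d_k\ge\delta k^\gamma$ for some $\delta>0$ and infinitely many $k$. For large such $k$, Lemma 2.1(b) with $p=2/\gamma$ gives $\mu_n\le C\alpha_n$ for $k\le n\le2k$. For these $n$,

$$\langle r_{n+1}-r_n,w\rangle=\alpha_n\big(1-\langle e_n,A^*w\rangle\big)-(1-\alpha_n)\mu_n\langle e_n,A^*Tw\rangle\ge\frac{\alpha_n}2.$$

Summing gives $\langle r_{2k}-r_k,w\rangle\ge c$. This contradicts $\langle r_n,w\rangle=\langle e_n,A^*w\rangle\to0$.

*Step 3: three estimates.* Put $\Pi_n(\lambda)=\prod_{i<n}(1+\mu_i\lambda)$. Induction in (2.2) shows that

$$y_n=\varphi_n(T)w,\qquad|\varphi_n(\lambda)|\le(2B)^n\Pi_n(\lambda)\quad(\lambda\ge0).\tag{2.10}$$

Next, $\|y_n\|^2=\langle e_n,A^*y_n\rangle/\alpha_{n-1}\le C(n+1)[y_n]$. Together with $[y_n]^2=d_n(\|y_n\|^2+1)$, this yields

$$[y_n]\le C(n+1)(d_n+1).\tag{2.11}$$

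Finally, put $c_2=\varepsilon/(6B)$ and $K=4Dc_2^{-2}$. We claim that, if $R\ge Kd_i$ for all regular $i<n$, then

$$[y_n]_R\ge c_2^n\Pi_n(R)[w]_R,\qquad [y_n]_R\ge c_22^{n-j-1}[y_j]_R\quad(j\le n).\tag{2.12}$$

Indeed, for $i<n$ the number $F_i=c_2(1+\mu_iR)$ is at least $c_2$, and it is at least $4/c_2$ if $i$ is regular. So two consecutive factors have product at least $4$, and $F_0\cdots F_i\ge1$. By Lemma 1.2(d),

$$[y_{i+1}]_R\ge2F_i[y_i]_R-[w]_R.$$

Induction gives $[y_{i+1}]_R\ge F_i[y_i]_R\ge F_0\cdots F_i[w]_R$, which proves (2.12).

*Step 4: (2.9) implies (2.8).* Let $n=16(m+1)$ with $m$ large. Among the regular indices below $n$, choose $j$ for which $\Lambda=d_j$ is largest. Put $R^+=K\max_{i\le2n}d_i$. Then $R^+=o(n^\gamma)$, so $R^+\le n$. By (1.5), (2.11), and (2.12) applied at $2n$,

$$[y_j]_{\Lambda/2}^2\ge\Lambda/2\ge d_0/2,\qquad [y_j]_{R^+}\le Cn^22^{-n}.$$

The interval $[\Lambda/2,R^+)$ is covered by at most $n$ intervals $[R,2R)$ with $\Lambda/2\le R\le R^+$. For one of them, $[y_j]_{[R,2R)}\ge1/n$. Since $\Pi_j(2R)\le2^n\Pi_n(R)$, estimate (2.10) gives

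$$\Pi_n(R)[w]_R\ge C^{-n}.$$

For $t\ge2K$, (2.11) and (2.12) give $\Pi_n(tR)[w]_{tR}\le C^n$. At least $n/2$ indices $i<n$ are regular, and these satisfy $\mu_iR\ge1/(2D)$. Hence

$$\Pi_n(tR)\ge(1+2D)^{-n}t^{n/2}\Pi_n(R).$$

These three inequalities yield $[w]_{tR}\le C^nt^{-n/2}[w]_R$. So there is a constant $t_0\ge2K$, independent of $n$, such that $[w]_{tR}\le t^{-n/4}[w]_R$ for $t\ge t_0$. Splitting the spectrum at the points $t_0^lR$, $l\ge1$, and using $R^m[w]_R\le M_m$, we obtain

$$M_{m+1}\le t_0RM_m+\sum_{l\ge1}(t_0^{l+1}R)^{m+1}t_0^{-4l(m+1)}[w]_R\le(t_0+1)RM_m.$$

Thus $\ell_m\le(t_0+1)R^+=o(m^\gamma)$.

*Step 5: (2.8) implies (2.9).* Suppose that, for some $\delta>0$ and infinitely many $k$, we have $d_k\ge2\Lambda$ with $\Lambda=\delta k^\gamma$. By (1.5), $[y_k]_\Lambda^2\ge\Lambda$. We reach a contradiction by showing that $[y_k]_\Lambda\to0$ along these $k$.

Put $m=4k$. For $0<R\le\Lambda\le\lambda$, we have $\Pi_k(\lambda)\le\Pi_k(R)(\lambda/R)^k$ and $\lambda^k\le\lambda^m\Lambda^{-3k}$. Hence (2.10) gives

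$$[y_k]_\Lambda\le(2B)^k\Pi_k(R)R^{-k}\Lambda^{-3k}M_m.\tag{2.13}$$

If $\ell_{m-1}\le\sqrt\Lambda$, then $M_m\le M_0\Lambda^{2k}$. Taking $R=1$ and using $\mu_i\le2/\sigma$, we get $[y_k]_\Lambda\le(C/\Lambda)^k$, as required.

Suppose now that $\ell_{m-1}>\sqrt\Lambda$. Under the probability measure $\lambda^{2m+1}d\nu/M_m^2$, the means of $\lambda^2$ and $\lambda^{-2}$ are $\ell_m^2$ and $\ell_{m-1}^{-2}$. By Markov's inequality, $[\ell_{m-1}/2,2\ell_m]$ has probability at least $1/2$. By (2.8), for large $k$ this interval is covered by at most $m$ intervals $[R,2R)$ with left endpoints in it. One of them has probability at least $1/(2m)$, and for this $R$,

$$M_m\le(4R)^m[w]_R,\qquad \sqrt\Lambda/2\le R\le2\ell_m=o(\Lambda).\tag{2.14}$$

Let $j$ be the first index with $d_j\ge R/K$. For large $k$ we have $1\le j\le k$. By (2.11) and (2.12),

$$\Pi_{j-1}(R)[w]_R\le C^k.$$

Also $1+\mu_{j-1}R\le Ck$. Lemma 2.1(b), applied at the level $R/K$ with $p=3/\gamma$, gives $\mu_iR\le C$ for $j\le i<k$. Thus $\Pi_k(R)[w]_R\le C^k$. Now (2.13) and (2.14) yield

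$$[y_k]_\Lambda\le\big(CR^3/\Lambda^3\big)^k\to0,$$

and the theorem is proved. □

Without the anchor, the stepsizes can be identified uniformly over all operators and data.

**Theorem 2.3.** *Assume* (C4). *The stepsizes of Algorithm II satisfy*

$$\frac c{\ell_{2n}}\le\mu_n\le\frac C{\ell_{\lfloor n/2\rfloor}}\qquad(n\ge2),$$

*where $c$ and $C$ depend only on $\inf\rho_n$.*

*Proof.* Here $d_n=a(r_n)$ and $1\le\mu_nd_n\le2$. Put $\kappa=1-q^{-2}$ and $\pi_n=\mu_0\cdots\mu_{n-1}$. Iterating (1.7), we find that

$$\kappa^n\pi_nM_{n+j}\le\|T^{j+1/2}r_n\|\le2^n\pi_nM_{n+j}\qquad(j\ge0).\tag{2.15}$$

By (1.6), for $n\ge1$,

$$d_n^n\le\frac{\|T^{n+1/2}r_n\|}{[r_n]}\le\Big(\frac2\kappa\Big)^n\frac{M_{2n}}{M_n}\le\Big(\frac{2\ell_{2n}}\kappa\Big)^n.$$

This proves the lower bound for $\mu_n$.

By Lemma 1.2(a), the quantity $[r_i]/d_i=\|r_i\|^2/[r_i]$ grows by a factor of at most $4/\varepsilon$ in each step. With (2.15), this gives

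$$\Big(\frac4\varepsilon\Big)^n\frac{d_{2n}}{d_n}\ge\frac{[r_{2n}]}{[r_n]}\ge\frac{(\kappa^2\ell_n/2)^n}{d_n\cdots d_{2n-1}}.$$

Hence $d_{n+1}\cdots d_{2n}\ge(\varepsilon\kappa^2\ell_n/8)^n$, so $d_i\ge c\ell_n$ for some $i\le2n$. By Lemma 2.1(a), both $d_{2n}$ and $d_{2n+1}$ are at least $c\ell_n$. □

**Theorem 2.4.** *Assume* (C3), *and let $\{x_n\}$ be generated by Algorithm II.*

(a) *The sequence converges strongly to some $x^*\in H_1$.*

(b) *If* (1.4) *holds, then $x^*=P_\Omega u$.*

(c) *If $\sum\mu_n<\infty$, then $x^*\notin\Omega$ unless $\nu$ is concentrated on $\{\lambda:\mu_n\lambda=1\text{ for some }n\}$.*

(d) *If* (1.4) *fails, then $\sum\mu_n<\infty$ under* (C4), *and at most countably many constant choices $\rho_n=\rho\in(2,4)$ give $x^*\in\Omega$.*

*Proof.* (a) We use the argument of Hanke, Neubauer, and Scherzer [6]. By (2.1), $\|e_n\|$ converges and $\sum\mu_n\|r_n\|^2<\infty$. Given $k<m$, choose $l\in[k,m]$ minimizing $\|r_l\|$. For $j\in\{k,m\}$,

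$$|\langle e_j-e_l,e_l\rangle|\le\sum_{i=k}^m\mu_i|\langle r_i,r_l\rangle|\le\sum_{i\ge k}\mu_i\|r_i\|^2.$$

Since $\|e_j-e_l\|^2=\|e_j\|^2-\|e_l\|^2-2\langle e_j-e_l,e_l\rangle$, the sequence is Cauchy.

(b) Suppose that $x^*\notin\Omega$. Then no $r_n$ vanishes, and $\inf\|r_n\|>0$ because $A$ is closed. Hence $\sum\mu_n<\infty$ and $[r_n]\ge\|r_n\|^2/\|e_n\|\ge c$. The upper bound in (1.7) gives

$$c\le[r_n]\le C^n\mu_0\cdots\mu_{n-1}M_n.$$

By Lemma 1.1, $\sum M_n^{-1/n}\le C\sum\mu_n<\infty$, contrary to (1.4).

(c) The products $\prod_{i<n}(1-\mu_i\lambda)$ converge locally uniformly to a function $\Phi$ whose zeros are exactly those of the factors. If $x^*\in\Omega$, then

$$\|\mathbf 1_{[0,R]}(T)r_n\|\le\sqrt R\,\|e_n\|\to0$$

for every $R$. Thus $\Phi=0$ almost everywhere with respect to $\nu$.

(d) Summability follows from Theorem 2.3. If $\nu$ has no atom, then (c) finishes the proof. Otherwise fix an atom $\lambda_*$. By (c), $x^*\in\Omega$ requires $\mu_n\lambda_*=1$ for some $n$. By induction on $n$, $\mu_n$ is a rational function of $\rho$ that is regular and vanishes at $\rho=0$. Each of these equations therefore has finitely many solutions $\rho$. □

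**Corollary 2.5.** *Algorithm II converges to a point of $\Omega$ for every $\{\rho_n\}$ satisfying* (C3) *if and only if $Au-b$ is a quasi-analytic vector of $AA^*$.*

For the classical choice $\rho_n=2$, the same criterion holds when $\nu$ is sufficiently spread out.

**Theorem 2.6.** *Suppose that there are positive numbers $C_0$ and $R_n$ such that, for all $n\ge1$,*

$$d\nu\ge C_0^{-n}\frac{d\lambda}{R_n}\ \text{ on }[R_n,2R_n],\qquad\int\lambda^{3n}d\nu\le(C_0R_n)^{3n}.\tag{2.16}$$

*Then Algorithm II with $\rho_n=2$ has $\mu_n\asymp1/R_n$, and its limit belongs to $\Omega$ if and only if* (1.4) *holds.*

*Proof.* Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree at most $n$ have absolute sum at most $C^n$ times its $L^2[1,2]$ norm. By (2.16), every polynomial $\varphi(\lambda)=\sum_{k\le n}\varphi_k(\lambda/R_n)^k$ thus satisfies

$$\sum_k|\varphi_k|\le C^n\|\varphi(T)w\|.\tag{2.17}$$

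The moment bound in (2.16) then gives $\int\lambda^n\varphi^2d\nu\le(CR_n)^n\int\varphi^2d\nu$. No $r_n$ vanishes, since $\nu$ has infinite support. Write $a_n=a(r_n)=1/\mu_n$. Jensen's inequality yields $a_{n-1},a_n\le CR_n$.

We next use the monotonicity of the variance, due to Akaike [1]. Put $u_0=w$, $s_i=\|(T-a_i)u_i\|$, and $u_{i+1}=(T-a_i)u_i/s_i$. The unit vector $u_i$ is parallel to $r_i$ and orthogonal to $u_{i+1}$. Hence

$$s_i=\langle Tu_i,u_{i+1}\rangle=\langle u_i,(T-a_{i+1})u_{i+1}\rangle\le s_{i+1},\qquad s_i^2\le a_ia_{i+1}.$$

Applying (2.17) to $\prod_{i<n}(\lambda-a_i)$ gives $s_{n-1}^n\ge s_0\cdots s_{n-1}\ge(cR_n)^n$. Therefore $a_n\ge s_{n-1}^2/a_{n-1}\ge cR_n$, and $\mu_n\asymp1/R_n$.

By (2.16), $\|T^nw\|^{1/n}\le C_0R_n$. If (1.4) fails, it follows that $\sum\mu_n<\infty$, and Theorem 2.4(c) shows that the limit is not in $\Omega$. The converse is Theorem 2.4(b). □

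Finally, no constant relaxation parameter can replace Carleman's condition by a weaker growth condition.

**Theorem 2.7.** *Fix $\rho\in(0,4)$ and a positive nondecreasing sequence $\{L_n\}$. Algorithm II with $\rho_n=\rho$ solves every problem that satisfies the standing assumptions and*

$$M_n\le L_0\cdots L_{n-1}\qquad(n\ge1)$$

*if and only if $\sum1/L_n=\infty$. When the series converges, there is a counterexample in which $A$ is self-adjoint with bounded inverse.*

*Proof.* If the series diverges, then so does $\sum M_n^{-1/n}$, and Theorem 2.4(b) applies.

Suppose that it converges. A nonzero measure $\nu$ with finite moments and support in some $[\sigma,\infty)$, $\sigma>0$, is realized up to normalization on $L^2(\nu)$. One takes $u=0$, $b$ constant, and $A$ equal to multiplication by $\sqrt\lambda$. Since $A$ can be rescaled, it suffices to find such a measure for which the algorithm fails and

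$$M_n\le C^{n+1}L_0\cdots L_{n-1}.\tag{2.18}$$

Define $R_n=\min_{1\le k\le n}(n/k)^2L_{k-1}$. Then $R_n$ is nondecreasing, $R_n/n^2$ is nonincreasing, and

$$R_n\le L_{n-1},\qquad R_n^n\le e^{2n}L_0\cdots L_{n-1}.$$

Moreover, $1/R_n\le2n^{-2}\sum_{j=1}^nj/L_{j-1}$, so $\sum1/R_n<\infty$.

*Case 1: $2\le\rho<4$.* Let $\nu=\sum_{j\ge1}e^{-j}U_j$, where $U_j$ is the uniform distribution on $[R_j,2R_j]$. We have $R_j\le R_k(1+j/k)^2$ and $(1+j/k)^{2k}\le C^ke^{j/2}$. Hence

$$(cR_k)^k\le\int\lambda^kd\nu\le(CR_k)^k\qquad(k\ge1).$$

Since $R_{3n}\le9R_n$ and $R_n\le n^2R_1$, this gives (2.16) and (2.18). It also shows that (1.4) fails. As $\nu$ has no atoms, the algorithm fails by Theorem 2.6 if $\rho=2$, and by Theorem 2.4(c),(d) if $\rho>2$.

*Case 2: $0<\rho<2$.* Put $\theta=\rho/2$ and $\kappa=(1-\theta)/9$. Choose a nondecreasing sequence of integer powers $\lambda_n$ of $1/\kappa$ with $\lambda_n\asymp R_{n+1}$ and $\kappa\lambda_0\ge2/\theta$.

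Fix $N$, and let $\nu_N$ be the unit mass at $1$. For $n=N-1,\dots,0$, we construct $\beta_n\in[\kappa\lambda_n,\lambda_n]$ and a positive measure $\nu_n$ with support $\{1,\lambda_n,\dots,\lambda_{N-1}\}$ such that

$$\nu_{n+1}=(1-\lambda/\beta_n)^2\nu_n,\qquad\int(\lambda-\theta\beta_n)\,d\nu_n=0.\tag{2.19}$$

The second identity implies that

$$(1-\theta)\int_{\lambda>1}\lambda\,d\nu_n\le\theta\lambda_n\nu_n(\{1\}).\tag{2.20}$$

Given $\nu_{n+1}$, let $m$ be its mass at $1$, and put

$$F(\beta)=\int\frac{\lambda-\theta\beta}{(\lambda-\beta)^2}\,d\nu_{n+1}.$$

Let $2/\theta\le\beta\le\kappa\lambda_{n+1}$. The atom at $1$ contributes at most $-\theta m/(2\beta)$. By (2.20), the other atoms contribute at most

$$4\int_{\lambda>1}\frac{d\nu_{n+1}}\lambda\le\frac{4\theta m}{(1-\theta)\lambda_{n+1}}\le\frac{4\theta m}{9\beta}.$$

Thus $F(\beta)<0$. If $n+1=N$, this holds for every $\beta\ge2/\theta$.

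If $n+1<N$ and $\lambda_{n+1}=\lambda_n$, then $F(\beta)\to+\infty$ as $\beta\uparrow\lambda_n$. Choose a zero $\beta_n\in(\kappa\lambda_n,\lambda_n)$ of $F$, and put $\nu_n=(1-\lambda/\beta_n)^{-2}\nu_{n+1}$. Otherwise $F(\lambda_n)<0$. In that case take $\beta_n=\lambda_n$, and add to $(1-\lambda/\beta_n)^{-2}\nu_{n+1}$ the positive mass at $\lambda_n$ for which (2.19) holds.

Rescale all these measures so that $\nu_0(\{1\})=1$. Then $\nu_n(\{1\})\le1$. Suppose that $n<N$ is the first index at which the value $\lambda_n$ occurs, so that $\lambda_i\le\kappa\lambda_n$ for $i<n$. By (2.19) and (2.20),

$$\nu_0(\{\lambda_n\})\le\frac\theta{1-\theta}\prod_{i<n}\Big(\frac{2\lambda_i}{\lambda_n}\Big)^2.$$

Treating $k\ge n$ and $k<n$ separately, we obtain

$$\lambda_n^{2k}\nu_0(\{\lambda_n\})\le\frac\theta{1-\theta}\,4^{-|k-n|}\prod_{i<k}(2\lambda_i)^2\qquad(k\ge0).\tag{2.21}$$

Let $N\to\infty$ along a subsequence on which every mass of $\nu_0$ and every $\beta_n$ converges. By (2.21) and dominated convergence, the limit measure $\nu$ and the limits $\beta_n$ satisfy

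$$\int(\lambda-\theta\beta_n)\prod_{i<n}(1-\lambda/\beta_i)^2d\nu=0\qquad(n\ge0).$$

By induction, the stepsizes for $\nu$ are $\mu_n=1/\beta_n$. They are summable and smaller than $1$, while $\nu(\{1\})>0$. So the algorithm fails by Theorem 2.4(c). Finally, (2.21) gives $M_k\le C\prod_{i\le k}(2\lambda_i)$. This implies (2.18), since $\lambda_i\le CL_i$ and $\lambda_k\le C(k+1)^2$. □

*Remark 2.8.* We record what these results do and do not cover.

1. If $A$ is bounded, then $\ell_n\le\|A\|^2$, so (1.4) holds and (2.8) follows from (C1). This is why neither condition is visible in [9] or [12].
2. Linear equations are a special case of (1.1), so the necessary conditions constrain any extension of [9] or [12] to unbounded operators. We prove no sufficient condition for general $f$ and $g$, whose proximity operators need not preserve the domains of $A$ and $A^*$.
3. Theorems 2.2 and 2.3 require $\inf\rho_n>2$. For $\rho=2$, we have a criterion for individual data only for Algorithm II under (2.16). For $\rho<2$, necessity is proved only for classes of data.

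## 3. Examples

The conclusions in this section are derived from the theorems above, not from floating-point experiments.

*Example 3.1.* Let $H_2=L^2(\mathbb R)$ and $H_1=H_2\times H_2$. Define $A(\phi,\psi)=\phi-\psi'$ for $\psi$ in the Sobolev space $W^{1,2}(\mathbb R)$. This operator is closed and surjective, with $A^*y=(y,y')$ and $Ty=y-y''$. Take $u=0$. Under the substitution $x=A^*y$, Algorithm II with $\rho_n=2$ is steepest descent with exact line search for

$$-y''+y=b.$$

Let the Fourier transform of $b$ be a multiple of $e^{-|\xi|^p}$, where $p>0$. Then $\nu$ has density proportional to $(\lambda-1)^{-1/2}e^{-2(\lambda-1)^{p/2}}$ on $(1,\infty)$. Stirling's formula gives $M_n^{1/n}\asymp n^{2/p}$, and (2.16) holds with $R_n=2n^{2/p}$. From

$$(M_n/M_0)^{1/n}\le\ell_n\le(M_{2n}/M_n)^{1/n}\tag{3.1}$$

we get $\ell_n\asymp n^{2/p}$.

Thus Algorithm II with constant $\rho\in[2,4)$ solves the equation exactly when $p\ge2$. Algorithm I under (C3)–(C5) solves it exactly when $p>2/\gamma$. Table 1 shows the outcome for the two sequences $\{\alpha_n\}$ used in [12].

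**Table 1.** Convergence to the solution in Example 3.1, for constant $\rho\in(2,4)$

| $p$ | Order of $\ell_n$ | Algorithm II | Algorithm I, $\alpha_n=\frac{10^{-3}}{n+1}$ | Algorithm I, $\alpha_n=\frac{10^{-5}}{\sqrt{n+1}}$ |
|---|---|---|---|---|
| 1 | $n^2$ | no | no | no |
| 2 | $n$ | yes | no | no |
| 3 | $n^{2/3}$ | yes | yes | no |
| 5 | $n^{2/5}$ | yes | yes | yes |

The case $p=1$ is $b(t)=1/(1+t^2)$. For this analytic right-hand side, steepest descent started at $0$ converges in the energy norm to a function that does not solve the equation. For Gaussian data ($p=2$), Algorithm II succeeds, while Algorithm I fails for all parameters satisfying (C3)–(C5).

*Example 3.2.* Theorem 2.3 also applies to matrices. Let $A=\operatorname{diag}(1,\dots,N)$, $u=0$, and $b_j=e^{-j^p}$. Up to normalization,

$$M_n^2=\sum_{j\le N}j^{4n+2}e^{-2j^p}.$$

This is at most the infinite sum and at most $N^{4n}M_0^2$, and it is at least the term with $j=\min\{N,\lceil n^{1/p}\rceil\}$. Hence $M_n^{1/n}\asymp\min\{n^{2/p},N^2\}$, and (3.1) gives the same estimate for $\ell_n$. Under (C4), Algorithm II therefore has

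$$\mu_n\asymp\max\{n^{-2/p},N^{-2}\}\qquad(n\ge2),$$

with constants independent of $N$. The stepsize falls to the order of $\|A\|^{-2}$ only after a number of iterations of order $N^p$.

*Example 3.3.* The resonance in Theorem 2.4(c) does occur. For small $t>0$, let $\nu$ be the probability measure whose mass at $2^j$, $j\ge0$, is proportional to

$$t^j\Big/\prod_{i=1}^j(2^i-1)^2.$$

Its mean $\theta$ lies in $(1,2)$, and $(1-\lambda)^2\nu$ is $t$ times the image of $\nu$ under $\lambda\mapsto2\lambda$. Algorithm II with $\rho_n=2\theta$ consequently has $\mu_n=2^{-n}$ and $\|r_n\|^2=t^n$. It solves the equation, although (1.4) fails by Theorem 2.3. Hence the exceptional values of $\rho$ in Theorem 2.4(d) cannot be excluded.
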